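# Solvability of strong vector set-valued equilibrium problems on all translates of a convex set: an exact criterion in the strictly monotone coercive case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a strong vector set-valued equilibrium problem in a reflexive Banach space is solvable on every translate of a given closed convex set. The bifunction is assumed to be everywhere defined, monotone, cone-convex and semicontinuous, with one strictly monotone and coercive scalarization. The ordering cone may have empty interior, and no KKM-type hypothesis is made. The criterion tests the problem only along the critical lines of that scalarization. For vector variational inequalities it becomes a linear equation, so solvability on all translates is the same for all ordering cones that satisfy our assumptions. For superposition operators on $L^p$ with standard growth that vanish at zero, we show that the admissible constraint sets are determined by the homotheties between the arcs traced by the integrand. We also prove stability theorems, including a two-sided residual estimate for Lipschitz strongly monotone problems in Hilbert space that vanish at zero.

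**MSC:** 90C29; 49J40; 47H05

**Keywords:** strong vector set-valued equilibrium problems; critical directions; ordering cone; superposition operators; stability

## 1 Introduction

Throughout, $X$ is a real reflexive Banach space and $K\subseteq X$ is nonempty, closed and convex. For a real bifunction $f$, the equilibrium problem [1] asks for $\bar x\in K$ with

$$\text{(EP)}\qquad f(\bar x,y)\ge 0,\quad \forall y\in K.$$

Let $Y$ be a real normed space ordered by a pointed closed convex cone $C$, and let $F:X\times X\to 2^Y$. The strong vector set-valued problems of the first and second types, and the dual of the second, ask for $\bar x\in K$ with

$$\text{(FSVSEP)}\qquad F(\bar x,y)\subseteq C,\quad \forall y\in K,$$

$$\text{(SSVSEP)}\qquad F(\bar x,y)\cap C\ne\emptyset,\quad \forall y\in K,$$

$$\text{(DSSVSEP)}\qquad F(y,\bar x)\cap -C\ne\emptyset,\quad \forall y\in K.$$

These problems remain meaningful when $C$ has no interior. Existence results can be found in [2–4]. Wang [5] characterized nonempty bounded solution sets by an asymptotic cone and studied simultaneous perturbations of $F$ and $K$. Closedness of the solution map for related games is proved in [6].

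Existence in [5] rests on diagonal quasi-convexity, a KKM condition. For a vector variational inequality $F(x,y)=A(x)(y-x)$, this condition forces $A(x)$ to have rank at most one at interior points of $K$ (Remark 3.1). Yet some problems of higher rank have strong solutions for all data. Examples include Kruskal's theorem on least squares [7] and the least majorized elements of network flows and polymatroids [8, 9]. The compact convex sets in $\mathbb R^n$ all of whose translates have least majorized elements are characterized in [10–12], and norm-independent nearest matrices are studied in [13]. These results concern particular families of objectives, and in each of them existence comes from a match between the objectives and the set.

This raises the general question: *for which pairs $(F,K)$ is the strong problem solvable on $K+z$ for every $z\in X$?* Translating $K$ is the same as replacing $F(x,y)$ by $F(x+z,y+z)$. For a coercive linear problem it amounts to varying the right-hand side, and for an approximation problem to varying the datum. The question thus asks when the Browder–Stampacchia existence theorem holds for strong solutions.

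We answer it for monotone, $C$-convex, semicontinuous bifunctions with one strictly monotone coercive scalarization.

- It is necessary and sufficient that the problem be solved along the critical lines of that scalarization (Theorem 3.1).
- For vector variational inequalities the obstruction is a linear subspace of $Y$. Consequently, solvability on all translates does not depend on the ordering cone, among cones satisfying our assumptions (Theorem 3.2).
- For superposition operators on $L^p$ with standard growth that vanish at zero, a solution that exists on all translates also solves every monotone problem of this kind with the same homotheties (Theorem 3.3). Corollaries 3.2 and 3.3 describe the constraint sets explicitly in two cases.

We need neither diagonal quasi-convexity nor a condition on the barrier cone of $K$. Our monotonicity and coercivity assumptions are stronger than those of [5], so our theorems do not contain those of [5]. Example 3.2 shows that cone independence fails without coercivity.

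Section 2 collects the tools, and Section 3 proves the characterizations. Section 4 treats perturbations and, for Lipschitz strongly monotone problems in Hilbert space, gives a quantitative form of the criterion.

## 2 Notations and preliminaries

For a cone $Q$, let $Q^*$ denote the cone of continuous linear functionals that are nonnegative on $Q$. The tangent cone of $K$ at $x\in K$ is

$$T_K(x)=\operatorname{cl}\bigcup_{n\ge1}n(K-x).$$

If $Q$ is a closed convex cone and $d\in Q$, then $T_Q(d)=\operatorname{cl}(Q+\mathbb Rd)$. Every point of $X$ has a nearest point in $K$, so separation gives

$$K=\{v:\langle u,v-x\rangle\ge0\ \text{ for all }x\in K,\ u\in T_K(x)^*\}.\tag{2.1}$$

**Definition 2.1** A bifunction $f:X\times X\to\mathbb R$ is *regular* if

- (i) $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$ for all $x,y$;
- (ii) $f(x,\cdot)$ is convex and continuous, and $f(\cdot,y)$ is upper semicontinuous on lines.

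It is a *reference bifunction* if, in addition,

- (iii) $f(x,y)+f(y,x)<0$ for $x\neq y$, and $f(x,y)/\|x\|\to-\infty$ as $\|x\|\to\infty$, for each $y$.

A solution of (EP) is called an *$f$-solution on $K$*.

If $f$ is regular and $g$ is a reference bifunction, then $f+\varepsilon g$ is a reference bifunction for every $\varepsilon>0$. Indeed, a subgradient of $f(y,\cdot)$ at $y$ gives $f(x,y)\le-f(y,x)\le c_y\|x-y\|$.

**Lemma 2.1** [1] *Let $f$ be regular. A point $w\in K$ is an $f$-solution on $K$ if and only if $f(y,w)\le0$ for all $y\in K$. If $K$ is bounded, an $f$-solution exists.*

A reference bifunction $g$ has exactly one solution on every $K$. To see existence, choose $y\in K$ and $R>\|y\|$ such that $g(x,y)<0$ for $\|x\|\ge R$. A solution on $\{x\in K:\|x\|\le R\}$ has norm less than $R$, and by convexity it is a solution on $K$. Uniqueness follows from strict monotonicity.

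Closed convex sets $K_n$ converge to $K$ *in the sense of Mosco* if every point of $K$ is a norm limit of points $y_n\in K_n$, and all weak subsequential limits of points of $K_n$ lie in $K$. In particular, $n(K-x)\to T_K(x)$. We need the following version of Mosco's theorem [14].

**Lemma 2.2** *Let $g$ be a reference bifunction and let $K_n\to K$ in the sense of Mosco. Denote the $g$-solutions by $w_n$ and $w$. Then $w_n\rightharpoonup w$ and $g(w_n,w)+g(w,w_n)\to0$. If $f$ is regular and each $w_n$ is an $f$-solution on $K_n$, then $w$ is an $f$-solution on $K$.*

*Proof* Let $f$ be as in the last sentence; $f=g$ is allowed. Fix $y\in K$ and $y_n\in K_n$ with $y_n\to y$. Since $w_n$ minimizes $f(w_n,\cdot)$ on $K_n$, this function has a subgradient $b_n$ at $w_n$ that is nonnegative on $K_n-w_n$. Hence

$$\langle b_n,v-y_n\rangle\le f(w_n,v),\quad\forall v\in X.$$

Suppose that $\sup_n f(w_n,v)<\infty$ for every $v$. Then the functionals $b_n/(1+\|b_n\|\|y_n-y\|)$ are bounded above at every $v-y$, and so they are bounded in norm. Since $y_n\to y$, the sequence $(b_n)$ is bounded too. Taking $v=y$ gives

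$$\liminf_n f(w_n,y)\ge0.\tag{2.2}$$

If $\|w_n\|\to\infty$ along a subsequence, then $g(w_n,v)\to-\infty$ along it for all $v$, which contradicts (2.2) for $g$. Thus $(w_n)$ is bounded. Therefore $f(w_n,v)\le-f(v,w_n)$ is bounded above, and (2.2) holds.

By monotonicity and weak lower semicontinuity, every weak subsequential limit $\bar w$ satisfies $f(y,\bar w)\le0$ for all $y\in K$. So $\bar w$ is an $f$-solution. Taking $f=g$ shows that $\bar w=w$. Finally, (2.2) with $y=w$, together with $\liminf g(w,w_n)\ge0$ and monotonicity, gives the remaining limit. □

For $\varphi\in C^*$ put $f_\varphi(x,y)=\inf\varphi(F(x,y))$. Our assumptions on $F$ are as follows.

- **(A1)** $F$ has nonempty values, $F(x,x)=\{0\}$, and $F$ is $C$-convex in the second argument: for $0<t<1$,
$$tF(x,y_1)+(1-t)F(x,y_2)\subseteq F(x,ty_1+(1-t)y_2)+C.$$
- **(A2)** $F$ is monotone: $(F(x,y)+F(y,x))\cap-C\ne\emptyset$ for all $x,y$.
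- **(A3)** For $\varphi\in C^*$, $f_\varphi(x,\cdot)$ is lower semicontinuous and $f_\varphi(\cdot,y)$ is upper semicontinuous on lines.
- **(A4)** For some $\varphi_0\in C^*$, the bifunction $g=f_{\varphi_0}$ satisfies Definition 2.1(iii).

By (A1), $F(x,y)+F(x,2x-y)\subseteq C$, so $f_\varphi$ is finite. A finite lower semicontinuous convex function on a Banach space is continuous. Thus every $f_\varphi$ is regular, and $g$ is a reference bifunction. We write $w(z)$ for the $g$-solution on $K+z$.

As in [5], $F$ is *type II $C$-pseudomonotone* if $F(x,y)\cap C\neq\emptyset$ implies $F(y,x)\cap-C\ne\emptyset$.

**Lemma 2.3** *Under (A1)–(A3), the solutions of (FSVSEP), the solutions of (DSSVSEP), and the common $f_\varphi$-solutions for $\varphi\in C^*$ coincide. If $F$ is type II $C$-pseudomonotone, they also coincide with the solutions of (SSVSEP).*

*Proof* By separation, $F(x,y)\subseteq C$ if and only if $f_\varphi(x,y)\ge0$ for all $\varphi\in C^*$. By (A2), this inclusion implies $F(y,x)\cap-C\ne\emptyset$. A solution $x$ of (DSSVSEP) satisfies $f_\varphi(y,x)\le0$ for $y\in K$, so it is an $f_\varphi$-solution by Lemma 2.1. Finally, solutions of (FSVSEP) solve (SSVSEP), and under pseudomonotonicity solutions of (SSVSEP) solve (DSSVSEP). □

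Call $w$ *$f$-stationary on a cone $Q$* if $f(w,w+v)\ge0$ for all $v\in Q$. For regular $f$ and $x\in K$, convexity and continuity show that

$$w\text{ is an }f\text{-solution on }K+(w-x)\iff w\text{ is }f\text{-stationary on }T_K(x).\tag{2.3}$$

**Definition 2.2**

- (i) $K$ is *admissible* if (FSVSEP) is solvable on $K+z$ for every $z\in X$.
- (ii) A regular bifunction $f$ *follows $g$ on $K$* if $w(z)$ is an $f$-solution on $K+z$ for every $z\in X$.
- (iii) A pair $(w,d)\in X\times X$ is *critical* if, for some $x\in K$, we have $d\in T_K(x)$ and $w$ is $g$-stationary on $T_K(x)+\mathbb Rd$.

Critical pairs depend only on $K$ and $g$. If $g(x,y)=\langle Bx,y-x\rangle$, criticality means

$$d\in T_K(x),\qquad Bw\in T_K(x)^*,\qquad\langle Bw,d\rangle=0.$$

Thus $d$ belongs to the critical cone familiar from the differentiation of projections [15].

## 3 Solvability of (FSVSEP) and (SSVSEP) on all translates

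We first compare two scalar problems. The following lemma is the main step of the paper.

**Lemma 3.1** *Let $f$ be regular and let $g$ be a reference bifunction. The following are equivalent:*

- (a) *$f$ follows $g$ on $K$;*
- (b) *$f(w,w+td)\ge0$ for all critical pairs $(w,d)$ and all $t\in\mathbb R$;*
- (c) *$f(w,w-d)\ge0$ for all critical pairs $(w,d)$.*

*Proof* (a) ⇒ (b). By (2.3), statement (a) says that on each tangent cone of $K$, every $g$-stationary point is $f$-stationary. Let $(w,d)$ be critical at $x$, and put $Q=T_K(x)$. The sets $n(K-x)$ have the same tangent cones as $K$, so $f$ follows $g$ on each of them. Applying Lemma 2.2 to their translates, we see that $f$ follows $g$ on $Q$. Now $w$ is $g$-stationary on $T_Q(d)$. Hence it is $f$-stationary on this cone, which contains $\mathbb Rd$.

(b) ⇒ (c). Take $t=-1$.

(c) ⇒ (a). Fix $z\in X$ and $\varepsilon>0$, and put $h=f+\varepsilon g$. Let $w$ be the $h$-solution on $K+z$, and put $Q=T_K(w-z)$. Let $w'=w+d$ be the $g$-solution on $w+Q$.

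By (2.3), $w'$ is $g$-stationary on $T_Q(d)$, so $(w',d)$ is critical. Thus $g(w',w)\ge0$, and (c) gives $f(w',w)\ge0$. Consequently $h(w',w)\ge0$. Since $d\in Q$, (2.3) also gives $h(w,w')\ge0$. Strict monotonicity of $h$ forces $w'=w$.

So $w$ is the $g$-solution on $w+Q$. As $w\in K+z\subseteq w+Q$, we obtain $w=w(z)$. Therefore

$$f(w(z),y)+\varepsilon g(w(z),y)\ge0,\quad\forall y\in K+z.$$

Letting $\varepsilon\to0$ proves (a). □

**Theorem 3.1** *Let $K$ be a nonempty closed convex subset of $X$, and let $F$ satisfy (A1)–(A4). The following are equivalent:*

- (I) *(FSVSEP) is solvable on $K+z$ for every $z\in X$;*
- (II) *(DSSVSEP) is solvable on $K+z$ for every $z\in X$;*
- (III) *$F(w,w+td)\subseteq C$ for all critical pairs $(w,d)$ and all $t\in\mathbb R$;*
- (IV) *$F(w,w-d)\subseteq C$ for all critical pairs $(w,d)$.*

*In this case the solution set on $K+z$ is $\{w(z)\}$. If $F$ is type II $C$-pseudomonotone, (FSVSEP) may be replaced by (SSVSEP).*

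*Proof* By Lemma 2.3, a solution of any of these problems on $K+z$ is a $g$-solution, and hence equals $w(z)$. So (I) and (II) both say that $f_\varphi$ follows $g$ for every $\varphi\in C^*$. Apply Lemma 3.1 to each $f_\varphi$ and use separation. □

We turn to vector variational inequalities. Let $F(x,y)=\{A(x)(y-x)\}$, where $A:X\to L(X,Y)$ is *hemicontinuous*, meaning that each map $t\mapsto A(x+ty)v$ is weakly continuous. Let $C_A$ be the closed convex cone generated by the vectors

$$(A(x)-A(y))(x-y),\quad x,y\in X.$$

Then (A1)–(A3) reduce to $C_A\subseteq C$. Thus $C_A$ is the smallest cone for which the problem is monotone. Define the closed subspace

$$V(K)=\overline{\operatorname{span}}\{A(w)d:(w,d)\text{ is critical}\}\subseteq Y.$$

**Theorem 3.2** *Let $A$ be hemicontinuous, with $C_A\subseteq C$, and assume (A4).*

- (I) *For every closed convex cone $D\supseteq C_A$, pointed or not,*
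$$A(w(z))(y-w(z))\in D\quad\forall z\in X,\ y\in K+z\quad\iff\quad V(K)\subseteq D.$$
- (II) *$K$ is admissible if and only if $A(w)d=0$ for every critical pair.*
- (III) *$K$ is admissible for $C$ if and only if it is admissible for $C_A$. Hence all pointed closed convex cones that contain $C_A$ and satisfy (A4) have the same admissible sets, and the same solutions on the translates of these sets.*

*Proof* For $\varphi\in C_A^*$ the bifunction $\varphi(A(x)(y-x))$ is regular. By Lemma 3.1,

$$\varphi(A(x)(y-x))\text{ follows }g\text{ on }K\iff\varphi\text{ vanishes on }V(K).\tag{3.1}$$

All $\varphi\in D^*$ vanish on the subspace $V(K)$ exactly when $V(K)\subseteq D$. This proves (I). Taking $D=C$ and using pointedness gives (II). If $V(K)=\{0\}$, we may take $D=C_A$ in (I). The converse implication in (III) follows from $C_A\subseteq C$. □

By (3.1), it is enough to test any family of weights in $C_A^*$ that separates the points of $Y$. For two criteria, a single weight not proportional to $\varphi_0$ suffices, however close it is to $\varphi_0$.

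**Remark 3.1** The diagonal quasi-convexity of [5] requires that, whenever $x$ is a convex combination of points $x_i\in K$, some $F(x_i,x)$ meets $-C$. Apply this to $x\pm td$, with $x\in\operatorname{int}K$, and let $t\to0$. For a hemicontinuous $A$ we obtain $A(x)d\in C\cup-C$ for all $d$. A punctured plane is connected, so it cannot be covered by the disjoint relatively closed sets $C\setminus\{0\}$ and $-C\setminus\{0\}$. Hence $A(x)$ has rank at most one. Theorem 3.2 places no restriction on the rank.

**Example 3.1** Let $K$ be the unit simplex of $\mathbb R^n$. Let $B:\mathbb R^n\to\mathbb R^n$ be continuous and monotone and commute with coordinate permutations; it need not be a gradient. Put $A(x)v=(\langle x,v\rangle,\langle Bx,v\rangle)$, $C=\mathbb R^2_+$ and $\varphi_0=(1,0)$. If $(w,d)$ is critical, then $d$ has sum zero and is supported where $w$ is minimal. The coordinates of $Bw$ are equal there, so $A(w)d=0$. Thus $K$ is admissible.

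**Example 3.2** Let $X=\mathbb R$, $K=[0,1]$, $C=\mathbb R^2_+$ and $\varphi_0=(1,0)$.

For $A(x)=(e^x,1)$, all assumptions hold except coercivity. The left endpoint is a solution on every translate. For $C_A=\mathbb R_+\times\{0\}$, no translate has a solution.

For $A(x)=(x,x-1)$, all assumptions hold, and the problem is solvable on $K+z$ for $z\ge1$. For $C_A=\mathbb R_+(1,1)$ it is never solvable. So an open set of translations is not enough for cone independence.

For linear problems, not necessarily symmetric, Theorem 3.2 gives a Stampacchia theorem for strong solutions. When $K$ is a subspace, its condition is the invariance condition of Kruskal [7].

**Corollary 3.1** *Let $X$ be a Hilbert space. Let $A$ be bounded and linear, with $A(v)v\in C$ and $\varphi_0(A(v)v)\ge m\|v\|^2$ for some $\varphi_0\in C^*$ and $m>0$. Define $R_\varphi\in L(X)$ by $\varphi(A(x)v)=\varphi_0(A(x)R_\varphi v)$. Then $K$ is admissible if and only if*

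$$(I-R_\varphi)K+R_\varphi K\subseteq K$$

*for every $\varphi\in Y^*$ such that $0\le\varphi(A(v)v)\le\varphi_0(A(v)v)$ for all $v$.*

*Proof* Let $K$ be admissible, $x\in K$ and $u\in T_K(x)^*$. By the Lax–Milgram theorem, $u=\varphi_0\circ A(w)$ for some $w$. Both $\varphi$ and $\varphi_0-\varphi$ lie in $C_A^*$. By (3.1) and (2.3), $u\circ R_\varphi$ and $u\circ(I-R_\varphi)$ lie in $T_K(x)^*$. The inclusion now follows from (2.1).

Conversely, the inclusion gives $R_\varphi(K-x)\subseteq K-x$ for $x\in K$, so the scalarization by $\varphi$ follows $g$. This applies to a small positive multiple of each $\varphi\in C^*$. □

We next treat nonlinear superposition operators. Let $\mu$ be a $\sigma$-finite measure on a standard Borel space $\Omega$. Let $X=L^p(\mu)$ with $1<p<\infty$, and let $Y$ be a separable Banach space. Put

$$A(w)v=\int_\Omega a(\omega,w(\omega))\,v(\omega)\,d\mu,$$

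under the following assumptions.

- **(B1)** The function $a:\Omega\times\mathbb R\to Y$ is Borel in $\omega$, continuous and $C$-nondecreasing in $t$, and $a(\omega,0)=0$.
- **(B2)** For some $\varphi_0\in C^*$, the function $a_0=\varphi_0\circ a$ is strictly increasing in $t$. For some $m,M>0$ and some finite-valued $b\in L^{p'}(\mu)$,
$$|a_0(\omega,t)|\ge m|t|^{p-1}-b(\omega),\qquad\|a(\omega,t)\|\le M|t|^{p-1}+b(\omega).$$

These imply the hypotheses of Theorem 3.2. Since $Y$ is separable and $C$ is pointed, there is a norm-summable sequence $(\varphi_i)_{i\ge1}$ in $C^*$ that separates points. Adding its sum to $\varphi_0$ preserves (B2). We do so, and may therefore assume that $\varphi_0-\varphi_i\in C^*$ for every $i$.

The *arcs* of $a$ are the curves $a(\omega,\mathbb R_+)$ and $a(\omega,\mathbb R_-)$. Put $E=\Omega\times(\mathbb R\setminus\{0\})$. Two points $(\omega,t),(\omega',t')\in E$ are *similar with ratio $c\ne0$* if

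$$a(\omega',t')=c\,a(\omega,t)\quad\text{and}\quad a(\omega',\mathbb R_+t')=c\,a(\omega,\mathbb R_+t).$$

A *monotone integrand* is a real function $\beta$ satisfying (B1), with cone $\mathbb R_+$, and an upper growth bound as in (B2). It defines the regular bifunction

$$f^\beta(x,y)=\int\beta(\omega,x)(y-x)\,d\mu.$$

We call $\beta$ *compatible* if $\beta(\omega',t')=c\,\beta(\omega,t)$ whenever the two points are similar with ratio $c$. Equivalently, $\beta/a_0$ is constant on similarity classes.

**Theorem 3.3** *Under (B1) and (B2), with $\varphi_0$ chosen as above, the following are equivalent:*

- (I) *$K$ is admissible;*
- (II) *for every critical pair $(w,d)$ and every Borel union $S\subseteq E$ of similarity classes,*
$$\int_{\{\omega:(\omega,w(\omega))\in S\}}a_0(\omega,w(\omega))\,d(\omega)\,\mu(d\omega)=0;$$
- (III) *$f^\beta$ follows $g$ on $K$ for every compatible monotone integrand $\beta$.*

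*In particular, two integrands satisfying (B1) and (B2) with the same similarities and ratios have the same admissible sets.*

*Proof* (I) ⇒ (II). Call $(u,d)$ *complementary* if $d\in T_K(x)$, $u\in T_K(x)^*$ and $\langle u,d\rangle=0$ for some $x\in K$. By (B2), $w\mapsto u=a_0(\cdot,w)$ is a bijection from $L^p$ onto $L^{p'}$. It carries critical pairs onto complementary pairs. We use the coordinate $s=a_0(\omega,t)$ and write

$$\psi(\omega,s)=a(\omega,t),\qquad\psi_i=\varphi_i\circ\psi.$$

Both $\psi_i$ and $s-\psi_i$ are nondecreasing, so $\psi_i$ is $1$-Lipschitz in $s$. Below, Lipschitz constants are uniform in $\omega$, and we often suppress $\omega$.

*Step 1.* Let $\mathcal L$ be the vector space of Borel functions $\chi(\omega,s)$ such that $|\chi|\le\text{const}\cdot|s|$ and $\langle\chi(u),d\rangle=0$ for every complementary pair. It contains $s$, and by Theorem 3.2(II) it contains every $\psi_i$. It is invariant under $s\mapsto\lambda s$ for $\lambda>0$, since $(\lambda u,d)$ is complementary whenever $(u,d)$ is.

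Let $\eta\in\mathcal L$ be Lipschitz. For small $\varepsilon>0$, the function $\beta=a_0+\varepsilon\eta(a_0)$ is a monotone integrand, and $f^\beta(w,w-d)=0$ for every critical pair. By Lemma 3.1, $f^\beta$ follows $g$. By (2.3), if $(u,d)$ is complementary, so is $(u+\varepsilon\eta(u),d)$. Hence

$$\chi(s+\varepsilon\eta(s))\in\mathcal L,\quad\forall\chi\in\mathcal L.\tag{3.2}$$

*Step 2.* Let $\mathcal M$ consist of the functions $\xi$ on $E$ such that $s\xi$, extended by zero at $s=0$, is Lipschitz and belongs to $\mathcal L$. Such functions are bounded and continuous in $s\ne0$. We claim that $\mathcal M$ is an algebra.

Let $\xi,\zeta\in\mathcal M$. Dilation invariance and Fubini's theorem show that

$$\chi(s)=\int_0^s\xi(r)\,dr=\int_0^1s\,\xi(\lambda s)\,d\lambda$$

belongs to $\mathcal L$. By (3.2), so does

$$\frac{\chi(s+\varepsilon s\zeta(s))-\chi(s)}{\varepsilon}.$$

These quotients are bounded by $\|\xi\|_\infty\|\zeta\|_\infty|s|$ and converge pointwise to $s\xi\zeta$. By dominated convergence, $s\xi\zeta\in\mathcal L$. This function is Lipschitz, because almost everywhere on each half-line

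$$(s\xi\zeta)'=(s\xi)'\zeta+\xi(s\zeta)'-\xi\zeta.$$

This proves the claim.

*Step 3.* The algebra $\mathcal M$ contains $1$ and the coordinates of the Borel map

$$\Pi(\omega,s)=\big(\psi_i(\omega,\lambda s)/s\big)_{i\ge1,\ \lambda\in\mathbb Q,\ \lambda>0}.$$

Fix a complementary pair. Let $\nu$ be the image on $E$ of the finite signed measure $(ud)\mu$ under $\omega\mapsto(\omega,u(\omega))$. It annihilates $\mathcal M$. By the functional monotone class theorem, $\nu(\Pi^{-1}(G))=0$ for every Borel set $G$.

The fibers of $\Pi$ are the similarity classes. Indeed, $\Pi(\omega,s)=\Pi(\omega',s')$ means that

$$\psi(\omega',\lambda s')=(s'/s)\,\psi(\omega,\lambda s),\quad\forall\lambda\ge0.$$

This is similarity with ratio $s'/s$, because a point of an arc is determined by its value under $\varphi_0$.

If $S$ is a Borel union of fibers, then $\Pi(S)$ and $\Pi(E\setminus S)$ are disjoint analytic sets. By Lusin's theorem [16, Theorem 14.7], a Borel set $G$ separates them. Then $S=\Pi^{-1}(G)$, and $\nu(S)=0$.

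(II) ⇒ (III). Let $\beta$ be compatible and let $(w,d)$ be critical. The function $\beta/a_0$ is nonnegative, Borel and constant on classes. By (II), each truncation $\min(\beta/a_0,n)$, evaluated at $(\omega,w(\omega))$, has integral zero against $a_0(\cdot,w)d$. Since $\beta(\cdot,w)d$ is integrable, dominated convergence gives $\langle\beta(\cdot,w),d\rangle=0$. Now apply Lemma 3.1.

(III) ⇒ (I). Each $\varphi\circ a$ with $\varphi\in C^*$ is a compatible monotone integrand. The same holds for the scalarizations of any other integrand with the same similarities and ratios, which proves the last assertion. □

**Corollary 3.2** *Assume (B1) and (B2). Suppose that no arc at one point of $\Omega$ is a scalar multiple of an arc at another point. Then the admissible sets are exactly the nonempty order intervals*

$$\{x\in L^p:\underline x\le x\le\overline x\ \text{a.e.}\},$$

*where $\underline x$ and $\overline x$ are measurable and may take infinite values.*

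*Proof* For Borel $G\subseteq\Omega$, the integrand $1_Ga_0$ is compatible. If $K$ is admissible, Theorem 3.3 and (2.3) show that each $T_K(x)^*$ is invariant under multiplication by indicators. By (2.1), $1_Gy+1_{\Omega\setminus G}y'\in K$ for all $y,y'\in K$. A nonempty closed convex set with this property is the set of $L^p$ selections of a measurable multifunction with closed convex values [17]. Hence $K$ is an order interval.

Conversely, on an order interval let $w$ be the pointwise nearest point to $0$. Then $a(\omega,w)(y-w)\in C$ almost everywhere for every feasible $y$. Translates of order intervals are order intervals. □

Suppose instead that

- **(B3)** there are countably many arcs up to nonzero scalar multiples, and no arc $\Gamma$ satisfies $c\Gamma=\Gamma$ with $c\ne1$.

The countability condition holds, for example, if $\Omega$ is countable or if $a$ does not depend on $\omega$. Choose one curve $\gamma_k:\mathbb R_+\to Y$ of each type, parametrized so that $\varphi_0(\gamma_k(\lambda))=\lambda$. Let $\Omega_k^\pm$ be the set where $a(\omega,\mathbb R_\pm)$ has type $k$. For $\omega\in\Omega_k^\pm$ there is a unique number $e_\pm(\omega)$, of sign $\pm$, such that

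$$\psi(\omega,\lambda e_\pm(\omega))=e_\pm(\omega)\gamma_k(\lambda),\quad\forall\lambda\ge0.$$

This equation defines a Borel graph, so $\Omega_k^\pm$ and $e_\pm$ are Borel [16, Theorem 15.1]. For $u\in L^{p'}$ and $\lambda>0$, define the *level function*

$$L_{k,\lambda}(u)=e_+1_{\Omega_k^+\cap\{u>\lambda e_+\}}+e_-1_{\Omega_k^-\cap\{u<\lambda e_-\}}.$$

**Corollary 3.3** *Under (B1)–(B3), $K$ is admissible if and only if every cone $T_K(x)^*$ contains all level functions of its elements. If $\Omega$ is finite, every admissible set is a polyhedron.*

*Proof* Let $K$ be admissible, and fix $k$ and $\lambda$. Let $\theta:\mathbb R_+\to[0,1]$ be continuous and nondecreasing, and vanish on $[0,\lambda]$. Put $\beta=e_\pm\theta(a_0/e_\pm)$ where $\omega\in\Omega_k^\pm$ and $\pm t>0$, and $\beta=0$ elsewhere. By (B3), similar points have the same type and the same value of $a_0/e_\pm$. So $\beta$ is a compatible monotone integrand, with $|\beta|\le|a_0|/\lambda$. Apply Theorem 3.3 and (2.3), and let $\theta$ increase to $1_{(\lambda,\infty)}$. This gives $L_{k,\lambda}(u)\in T_K(x)^*$ for every $u\in T_K(x)^*$.

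Conversely, for $\varphi\in C^*$ the function $\varphi\circ\gamma_k$ is continuous and nondecreasing, and pointwise

$$\varphi(\psi(u))=\sum_k\int_0^\infty L_{k,\lambda}(u)\,d(\varphi\circ\gamma_k)(\lambda).\tag{3.3}$$

All terms have the sign of $u$. By Fubini's theorem, $u\in T_K(x)^*$ implies $\varphi(\psi(u))\in T_K(x)^*$. Thus every $f_\varphi$ follows $g$.

If $\Omega$ is finite, there are finitely many level functions. By (2.1) and (3.3) with $\varphi=\varphi_0$, an admissible $K$ is cut out by half-spaces with these normals. □

**Remark 3.2**

- (i) The characterizations in [10–12] are finite-dimensional and assume a common minimizer for a whole class of convex objectives. Theorem 3.3 starts from any family satisfying (B1) and (B2), possibly with only two members, and determines the larger class of problems solved with it.
- (ii) Compatibility cannot be weakened between distinct points $\omega,\omega'$ of positive measure. If $(\omega,t)$ and $(\omega',t')$ are similar with ratio $c$, put $w=t1_{\{\omega\}}+t'1_{\{\omega'\}}$ and $u=a_0(\cdot,w)$. The half-space $\{y:\langle u,y\rangle\ge0\}$ is admissible by Theorem 3.2(II). If $f^\beta$ follows $g$ on it, then $\beta(\cdot,w)$ is a multiple of $u$. Hence $\beta(\omega',t')=c\beta(\omega,t)$.

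## 4 Stability analysis for (FSVSEP) and (SSVSEP)

We now perturb the constraint set and the mapping. By Lemma 2.3, the statements also apply to (DSSVSEP), and to (SSVSEP) under type II $C$-pseudomonotonicity. All constraint sets are nonempty, closed and convex.

**Theorem 4.1** *Let $F$ satisfy (A1)–(A4).*

- (I) *If admissible sets $K_n$ converge to $K$ in the sense of Mosco, then $K$ is admissible. If also $z_n\to z$, the solutions on $K_n+z_n$ converge weakly to the solution on $K+z$.*

*In the setting of Theorem 3.2, the following also hold.*

- (II) *Let $K'$ be bounded. If $K$ and $K'$ are admissible, so is $K+K'$. If $K+K'$ is admissible, so is $K$.*
- (III) *Let $K$ be admissible. Let $\tilde A:X\to L(X,\tilde Y)$ be hemicontinuous and monotone for a closed convex cone $\tilde C$ in a normed space $\tilde Y$. If $\ker A(w)\subseteq\ker\tilde A(w)$ for every $w$, then $w(z)$ is a strong solution for $(\tilde A,\tilde C)$ on $K+z$, for every $z$.*

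*Proof* For (I), apply Lemma 2.2 to $K_n+z_n$ and to each $f_\varphi$.

For (II), the set $K+K'$ is closed because $K'$ is weakly compact. Moreover,

$$T_{K+K'}(x+x')^*=T_K(x)^*\cap T_{K'}(x')^*.$$

By (2.3), a set is admissible exactly when each of its dual tangent cones that contains $\varphi_0\circ A(w)$ also contains $\varphi\circ A(w)$ for all $\varphi\in C^*$. This gives the first assertion. The second follows because every functional belongs to $T_{K'}(x')^*$ for some $x'\in K'$.

For (III), Theorem 3.2(II) gives $\tilde A(w)d=0$ on critical pairs. Apply Lemma 3.1 to each scalarization of $\tilde A$ by $\tilde C^*$. □

The perturbation in (III) need not be small, strictly monotone or coercive.

Our last result covers sets that are not admissible. Let $X$ be a Hilbert space and let $A(0)=0$. Fix $0<m\le L$. Let $\Lambda$ be the set of $\varphi\in Y^*$ for which $\varphi\circ A$ is $m$-strongly monotone and $L$-Lipschitz, and suppose that $\varphi_0\in\Lambda$. For $\varphi\in\Lambda$, let $w_\varphi(z)$ be the corresponding scalar solution on $K+z$. Let $r(\varphi)$ and $\kappa(\varphi)$ be the least nonnegative constants such that

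$$\varphi\big(A(w(z))(y-w(z))\big)\ge-r(\varphi)\|w(z)\|\,\|y-w(z)\|,\quad\forall z\in X,\ y\in K+z,$$

$$|\varphi(A(w)d)|\le\kappa(\varphi)\|w\|\,\|d\|\quad\text{for all critical pairs}.$$

Thus $r(\varphi)$ is the worst relative residual of $w(z)$ in the criterion $\varphi$, while $\kappa$ is the restriction of a seminorm that vanishes at $\varphi_0$.

**Theorem 4.2** *Under these assumptions, put $q=L/m$. For every $K$, every $\varphi\in\Lambda$ and every $z\in X$,*

$$\kappa(\varphi)\le r(\varphi)\le q^3\kappa(\varphi),\qquad\|w_\varphi(z)-w(z)\|\le\frac{q^2}{m}\,\kappa(\varphi)\,\|w(z)\|.$$

*Proof* Write $B=\varphi\circ A$, $B_0=\varphi_0\circ A$, $r=r(\varphi)$ and $\kappa=\kappa(\varphi)$. By (2.3) and homogeneity in $y-w(z)$, both constants depend on $K$ only through its tangent cones. They are therefore unchanged by translations and positive dilations of $K$.

Let $(w,d)$ be critical at $x$. Then $w$ is the $g$-solution on $w-d+T_K(x)$. By Lemma 2.2 and strong monotonicity, the $g$-solutions on $w-d+n(K-x)$ converge to $w$ in norm. Passing to the limit in the definition of $r$ gives

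$$\langle Bw,y-w\rangle\ge-r\|w\|\,\|y-w\|,\quad\forall y\in w-d+T_K(x).$$

Taking $y=w\pm d$ yields $\kappa\le r$.

Next put $w_0=w(z)$, $w_1=w_\varphi(z)$ and $Q=T_K(w_1-z)$. Let $w'=w_1+d$ be the $g$-solution on $w_1+Q$. The pair $(w',d)$ is critical, and $Bw_1$ and $B_0w'$ lie in $Q^*$. Hence

$$m\|d\|^2\le\langle Bw'-Bw_1,d\rangle\le\kappa\|w'\|\,\|d\|.$$

Since $w_0\in w_1+Q$,

$$m\|w'\|^2\le\langle B_0w',w'\rangle\le\langle B_0w',w_0\rangle\le L\|w'\|\,\|w_0\|.$$

Also $\langle B_0w_0,w_1-w_0\rangle\ge0\ge\langle B_0w',w_1-w_0\rangle$, so

$$m\|w_1-w_0\|^2\le\langle B_0w_1-B_0w',w_1-w_0\rangle\le L\|d\|\,\|w_1-w_0\|.$$

These three estimates give $\|w_1-w_0\|\le q^2\kappa\|w_0\|/m$.

Finally, apply this bound to the sets $w_0+n(K+z-w_0)$, whose $g$-solution is always $w_0$. They converge to $w_0+Q_0$, where $Q_0=T_K(w_0-z)$. By Lemma 2.2, the solution $\bar w$ for $B$ on $w_0+Q_0$ satisfies the same bound. Since $B\bar w\in Q_0^*$,

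$$\langle Bw_0,v\rangle\ge-L\|\bar w-w_0\|\,\|v\|\ge-q^3\kappa\|w_0\|\,\|v\|,\quad\forall v\in Q_0.$$

Thus $r\le q^3\kappa$. □

Since $\kappa$ is a seminorm, we obtain a quantitative form of cone independence.

**Corollary 4.1** *Under the assumptions of Theorem 4.2, let $\varphi,\varphi_1,\dots,\varphi_n\in\Lambda$ satisfy $\varphi=\sum_{i=0}^nc_i\varphi_i$, with real coefficients of arbitrary sign. Then*

$$r(\varphi)\le(L/m)^3\sum_{i=1}^n|c_i|\,r(\varphi_i).$$

*The constant is independent of $K$ and of the dimensions of $X$ and $Y$.*

## References

1. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **63**, 123–145 (1994)
2. Ansari, QH, Oettli, W, Schläger, D: A generalization of vectorial equilibria. *Math. Methods Oper. Res.* **46**, 147–152 (1997)
3. Long, XJ, Huang, NJ, Teo, KL: Existence and stability of solutions for generalized strong vector quasi-equilibrium problem. *Math. Comput. Model.* **47**, 445–451 (2008)
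4. Wang, SH, Li, QY, Fu, JY: Strong vector equilibrium problems on noncompact sets. *Bull. Malays. Math. Sci. Soc.* **35**, 119–132 (2012)
5. Wang, G: Existence-stability theorems for strong vector set-valued equilibrium problems in reflexive Banach spaces. *J. Inequal. Appl.* (2015)
6. Deepan, U, Kumam, P, Chaipunya, P: Stability of ideal Nash equilibrium points in generalized multi-criteria games, interval-valued games, and existence in single-leader–multi-follower problems. arXiv:2610.41439 (2026)
7. Kruskal, W: When are Gauss–Markov and least squares estimators identical? A coordinate-free approach. *Ann. Math. Stat.* **39**, 70–75 (1968)
8. Veinott, AF: Least $d$-majorized network flows with inventory and statistical applications. *Manag. Sci.* **17**, 547–567 (1971)
9. Tamir, A: Least majorized elements and generalized polymatroids. *Math. Oper. Res.* **20**, 583–589 (1995)
10. Kruglyak, N, Setterqvist, E: Discrete taut strings and real interpolation. *J. Funct. Anal.* **270**, 671–704 (2016)
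11. Kirisits, C, Scherzer, O, Setterqvist, E: Invariant $\varphi$-minimal sets and total variation denoising on graphs. arXiv:1807.10514 (2018)
12. Schoot Uiterkamp, MHH: A characterization of simultaneous optimization, majorization, and (bi)submodular polyhedra. arXiv:2201.06596 (2022)
13. Noferini, V, Poloni, F: Matrix nearness problems revisited. arXiv:2610.40313 (2026)
14. Mosco, U: Convergence of convex sets and of solutions of variational inequalities. *Adv. Math.* **3**, 510–585 (1969)
15. Haraux, A: How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities. *J. Math. Soc. Jpn.* **29**, 615–631 (1977)
16. Kechris, AS: *Classical Descriptive Set Theory*. Springer, New York (1995)
17. Hiai, F, Umegaki, H: Integrals, conditional expectations, and martingales of multivalued functions. *J. Multivar. Anal.* **7**, 149–182 (1977)
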